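# Optimal Dynamic Regret by Order-Blind Transformers: The Price of Adaptation Is $T^{1/10}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can attain dynamic regret $\tilde O(\sqrt{JT})$ over $T$ rounds without being told the number $J$ of stationary segments. Existing constructions read the time of each observation. We ask what is lost when the history is seen only as an unordered collection, as it is by a one-layer transformer without positional encoding. We answer this for two-armed Bernoulli bandits whose gap is bounded away from zero. Up to logarithmic factors, the best guarantee $\kappa\sqrt{JT}$ that holds for all $J$ at once has $\kappa=T^{1/10}$. More generally, if the regret under one change is at most $R\in[\sqrt T,\sqrt{JT}]$, then the optimal regret with $J$ segments is $\sqrt{JT}+\min\{JT/R,\,T^2/R^2\}$. The lower bound holds for every model size and training method. The price disappears when the last action is revealed.

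## 1 Introduction

A pretrained transformer can act as a reinforcement learning algorithm by reading its past interactions as a prompt (Lee et al., 2023; Lin et al., 2024). Chen, Ito and Imaizumi (2025) carry this idea to changing environments. Their transformer imitates the MASTER algorithm of Wei and Luo (2021), which has near-optimal dynamic regret without knowing how often the environment changes.

That construction uses the order of the data. Its tokens carry a time index, and its windows and restarts separate old observations from new ones. The attention layer alone makes no such distinction. In a bandit, the prompt of Chen et al. ends with a constant state token, so one layer without a time index sees only how often each action–reward pair has occurred. The same information underlies UCB and Thompson sampling.

Such a model is not helpless, because it chooses its own data and can leave a record in its pull counts. This raises a question: *How well can a learner adapt to an unknown number of changes if it cannot tell old data from new?*

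**Our study.** We call such a learner order-blind and determine its optimal regret in two-armed bandits with a constant gap. The contributions are the following.

1. *A lower bound for every order-blind model.* Regret at most $R$ under one change forces regret $\tilde\Omega(\min\{JT/R,T^2/R^2\})$ with $J$ segments. A model that is optimal for one change therefore has nearly linear regret at $J=\sqrt T$, where MASTER has $\tilde O(T^{3/4})$.
2. *A matching algorithm.* We attain the whole trade-off with a one-layer transformer whose weights are random. The price of not knowing $J$ is $\tilde\Theta(T^{1/10})$.
3. *The information that is missing.* Revealing the last action removes the price.

| The algorithm sees | Best $\max_J\ \text{regret}/\sqrt{JT}$ | Source |
|---|---|---|
| Ordered history | $\tilde O(1)$ | Auer et al. (2019); Wei and Luo (2021) |
| Unordered history | $\tilde\Theta(T^{1/10})$ | Corollary 4 |
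| Unordered history and last action | $\tilde O(1)$ | Proposition 5 |

*Table 1: The price of adaptation for two Bernoulli arms with gap at least $1/4$.*

### 1.1 Related Works

**Order in in-context learning.** Dudley et al. (2026) build transformers for change-point adaptation and use positional encodings to isolate segments. Invariance to order is studied as a design goal by Mittal et al. (2025) and as a test of Bayesian behaviour by Chen et al. (2026). These works do not bound its cost in dynamic regret.

**Non-stationary bandits.** Auer et al. (2019) and Wei and Luo (2021) obtain $\tilde O(\sqrt{JT})$ for all $J$ through randomly timed checks, an idea we borrow. The classical lower bounds hide a change between two checks (Garivier and Moulines, 2011; Wei et al., 2016). Closest to our result is that of Marinov and Zimmert (2021), who prove a trade-off $\min\{JT/R,T\}$ against an *adaptive* adversary. Our environments are fixed in advance, so unrestricted algorithms face no polynomial trade-off. Our bound has a different cause and saturates at $T^2/R^2$.

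**Techniques.** Using actions as external memory goes back at least to Peshkin et al. (1999). We also use the second-moment estimate for hitting probabilities (see Benjamini et al., 1995) and the counter of Morris (1978). Our ranked lanes resemble the road hierarchies of Aldous (2014).

### 1.2 Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde hides powers of $\log T$. For a vector, $|\cdot|$ is the $\ell_1$ norm.

## 2 Problem Setup

### 2.1 Learning Setup

An environment is a sequence $\mu_1,\dots,\mu_T\in[0,1]^2$, fixed before play. In round $t$ the learner pulls $a_t\in\{1,2\}$ and receives an independent reward $r_t\sim\mathrm{Bernoulli}(\mu_t(a_t))$. A *segment* is a maximal interval on which $\mu_t$ is constant. A pull of the worse arm is a *mistake*.

Let $\mathcal E_J$ contain the environments with at most $J$ segments and with $|\mu_t(1)-\mu_t(2)|\ge1/4$ for all $t$. The worst-case dynamic regret of an algorithm is

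$$
\mathfrak R_J=\sup_{\mu\in\mathcal E_J}\ \mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).
$$

Every algorithm has $\mathfrak R_J=\Omega(\sqrt{JT})$ for $2\le J\le T$ (Wei et al., 2016, Theorem 4.1). Their instances switch between the deterministic rewards $(1/2,0)$ and $(1/2,1)$, and replacing $1/2$ by a fair coin cannot help the learner.

**Definition 1 (Order-blind algorithm).** Let $N_t\in\mathbb N^4$ count the occurrences of each pair $(a,r)$ before round $t$. An algorithm is *order-blind* if $a_t=\pi(N_t,\sigma)$, where the random seed $\sigma$ is drawn before play, independently of the environment.

The map $\pi$ is arbitrary and may depend on $T$. Fresh coin flips are a special case, since $N_t$ determines $t$. We write $n_a$ for the number of pulls of arm $a$ and $S_a$ for its total reward.

### 2.2 Transformer

We use the architecture of Chen et al. (2025). A layer applies

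$$
\mathbf h_i\mapsto\mathbf h_i+\frac1i\sum_m\sum_{j\le i}\mathrm{ReLU}(\langle\mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle)\,\mathbf V_m\mathbf h_j
$$

and then a residual ReLU network with one hidden layer. The prompt is

$$
[\mathtt h(s),\mathtt h(a_1,r_1),\dots,\mathtt h(s),\mathtt h(a_{t-1},r_{t-1}),\mathtt h(s)],
$$

where $s$ is the single bandit state and the embedding $\mathtt h$ does not depend on time. The action is sampled from a softmax of a linear function of the last output.

**Proposition 1.** Every one-layer transformer of this form is order-blind. Conversely, for every order-blind algorithm there is a one-layer, one-head transformer whose regret differs from it by at most $1$ in every environment. It has embedding dimension $11$, hidden width at most $T^4$, and weights determined by the seed.

Transformers of any depth with unmasked attention and no positional encoding are also order-blind.

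## 3 Main Result

### 3.1 Preparation

**Definition 2 (Price of adaptation).** Let
$$\kappa^*(T)=\inf\ \max_{1\le J\le T}\frac{\mathfrak R_J}{\sqrt{JT}},$$
where the infimum is over order-blind algorithms.

### 3.2 Regret Bounds

**Theorem 2 (Lower bound).** Let $\sqrt T\le R\le T$ and $6\le J\le T$. Every order-blind algorithm with $\mathfrak R_2\le R$ satisfies

$$
\mathfrak R_J\ge\frac{c}{\log^2T}\min\Big\{\frac{JT}R,\frac{T^2}{R^2}\Big\}.
$$

**Theorem 3 (Upper bound).** Let $T\ge2$, $\sqrt T\le R\le T$ and $1\le H\le T/R$. There is an order-blind algorithm such that, for all $J$ simultaneously,

$$
\mathfrak R_J\le C\log^6T\left(JH+\min\Big\{R\sqrt J,\frac TH\Big\}+\min\Big\{\frac{JT}R,\frac{T^2}{R^2}\Big\}\right).
$$

The first term in Theorem 3 is the cost of reacting to changes, and the second is the cost of checking for them. The third is the cost of order-blindness, which Theorem 2 shows to be unavoidable.

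**Corollary 4.**

1. $c\,T^{1/10}(\log T)^{-4/5}\le\kappa^*(T)\le C\,T^{1/10}\log^6T$.
2. Let $6\le J\le T$ and $\sqrt T\le R\le\sqrt{JT}$, and put
$$\Phi=\sqrt{JT}+\min\{JT/R,\ T^2/R^2\}.$$
Every order-blind algorithm with $\mathfrak R_2\le R$ has $\mathfrak R_J=\tilde\Omega(\Phi)$. Some order-blind algorithm has $\mathfrak R_2=\tilde O(R)$ and $\mathfrak R_J=\tilde O(\Phi)$.

Taking $R=\sqrt{JT}$ shows that there is no polynomial loss when $J$ is known. There is also none when a single bit of order is available.

**Proposition 5.** If the algorithm may read $a_{t-1}$ as well as $N_t$, it can achieve $\mathfrak R_J\le C\log^2T\,\sqrt{JT}$ for all $J$ simultaneously.

## 4 Proof Outline

The counts $(n_1,n_2)$ trace a path in the plane. The path should run horizontally while arm 1 is better and vertically while arm 2 is better. Paths from different environments cross, and at a crossing the learner cannot see where it came from.

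### 4.1 Walls

Suppose arm 1 becomes bad. With a regret budget $R$, the learner must soon begin runs of about $T/R$ consecutive pulls of arm 2. We call such a run a wall. The change can come at any time, so walls must occur about every $R$ steps throughout the plane.

A learner for which arm 1 is good can run into the same walls. It might try to avoid them by using its reward totals, or by steering to a region where they are rare. Random means defeat the first strategy, and random displacements at all dyadic scales defeat the second. Each of about $\min\{J,T/R\}$ trials then costs about $T/R$.

### 4.2 Lanes and Gates

The algorithm draws nearly horizontal and nearly vertical lanes of several ranks. Higher ranks are sparser and pull the other arm less often. During a stationary segment the learner merges into lanes of increasing rank, so the rank records roughly how long the segment has lasted.

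Where lanes of comparable rank cross, a *gate* compares the arms and sends the learner along the correct lane. Otherwise the higher rank has priority and acts as a wall. Additional random gates prevent the environment from hiding changes between the fixed ones.

## 5 Conclusion

For two arms with a constant gap, an order-blind model can be nearly optimal for any given number of changes. To handle all numbers at once it must lose a factor $T^{1/10}$, and that factor suffices. Increasing the width or the amount of pretraining does not reduce the loss, while revealing the last action removes it.

## References

- Aldous, D. (2014). Scale-invariant random spatial networks. *Electron. J. Probab.* 19.
- Auer, P., Gajane, P., Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Benjamini, I., Pemantle, R., Peres, Y. (1995). Martin capacity for Markov chains. *Ann. Probab.* 23.
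- Chen, B., Ito, S., Imaizumi, M. (2025). Optimal dynamic regret by transformers for non-stationary reinforcement learning. arXiv:2508.16027.
- Chen, W., Du, X., Scutari, G., Honnappa, H. (2026). Is in-context reinforcement learning a posterior sampler? An empirical study. arXiv:2610.28977.
- Dudley, C., Bi, Y., Liu, X., Oymak, S. (2026). In-context learning under regime change. arXiv:2604.16988.
- Garivier, A., Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Haviv, A., Ram, O., Press, O., Izsak, P., Levy, O. (2022). Transformer language models without positional encodings still learn positional information. *Findings of EMNLP*.
- Lee, J. N., et al. (2023). Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*.
- Lin, L., Bai, Y., Mei, S. (2024). Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. *ICLR*.
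- Marinov, T., Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Mittal, D., Li, A., Yen, T.-C., Guetta, D., Namkoong, H. (2025). Architectural and inferential inductive biases for exchangeable sequence modeling. arXiv:2503.01215.
- Morris, R. (1978). Counting large numbers of events in small registers. *Commun. ACM* 21.
- Peshkin, L., Meuleau, N., Kaelbling, L. P. (1999). Learning policies with external memory. *ICML*.
- Wei, C.-Y., Hong, Y.-T., Lu, C.-J. (2016). Tracking the best expert in non-stationary stochastic environments. *NeurIPS*.
- Wei, C.-Y., Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

## Appendix A. Limitation and Discussion

**Gap and seed.** Theorem 2 applies to every class of two-armed environments containing ours, and to algorithms without a seed. The matching upper bound uses both the constant gap and the seed. We do not determine the optimal exponent when either is removed.

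**Number of arms.** The lower bound uses the fact that there are two arms. We do not expect it to hold with a third arm, whose count could store the last action.

**Architecture and pretraining.** Deeper causal transformers can recover position from the mask (Haviv et al., 2022) and need not be order-blind. Our results therefore do not conflict with Chen et al. (2025). Proposition 1 concerns the existence of weights and makes no claim about learning them.

## Appendix B. Proofs of Proposition 1 and Corollary 4

**Proof of Proposition 1.** The last token is constant, and its attention output depends only on the multiset of tokens. This proves the first claim.

For the converse, embed the five token types as unit vectors and make every attention score equal to $1$. Let $\mathbf V$ copy the embedding into five new coordinates. At the last position these hold $(t,N_t)/(2t-1)$, which determines $N_t$.

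There are at most $T^4$ such points, and a generic linear functional separates them. One ReLU unit per point then interpolates any prescribed values in an eleventh coordinate, with biases supplied by the state token. Prescribe the logit difference $\pm2\log T$ according to $\pi(N_t,\sigma)$. The two algorithms agree in all rounds with probability at least $1-1/T$. ∎

**Proof of Corollary 4.** Suppose $\mathfrak R_J\le\kappa\sqrt{JT}$ for all $J$, and put $R=\max\{\kappa,1\}\sqrt{2T}$. We may assume that $T$ is large and $R\le T^{3/5}$. Theorem 2 with $J=\lceil T/R\rceil$ gives
$$\frac{T^2}{R^2\log^2T}\le C\sqrt{RT}.$$
Hence $R\ge cT^{3/5}(\log T)^{-4/5}$, which is the lower bound in part 1.

For the upper bound, use Theorem 3 with $R=T^{3/5}$ and $H=1$. The last minimum is at most the geometric mean of its arguments, which is $T^{3/5}\sqrt J$.

Part 2 follows from Theorem 2, the bound $\mathfrak R_J=\Omega(\sqrt{JT})$, and Theorem 3 with $H=\sqrt{T/J}$. ∎

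## Appendix C. Proof of Theorem 2

### C.1 Setup

Fix a small constant $\delta>0$. We may assume that $T/R$, and hence $T$, exceeds a large constant depending on $\delta$. Otherwise the theorem follows from $\mathfrak R_J\ge1/2$. Constants $c,C$ do not depend on $\delta$ until the last paragraph of the proof. Put

$$
\ell=\lfloor\delta T/R\rfloor,\qquad L=\lceil R/\delta\rceil,\qquad\text{so that }\ell\le\delta^2L.
$$

Arm 2 always has mean $1/2$. The mean of arm 1 lies in $\{0\}\cup[3/4,1]$, and "the mean" below refers to arm 1. The expected number of mistakes is at most four times the regret.

Let $\omega$ consist of the seed and the rewards of arm 2, listed by pull number. Given $\omega$, the action is a function of the *state* $(x,y)$. Here $x=(x_1,x_2)$ counts the successes and failures of arm 1, and $y=n_2$. Extend this function arbitrarily beyond the horizon.

The *blocks* are the intervals $[b\ell,(b+1)\ell)$ contained in $[0,T/4)$. There are at most $L$ of them. Define the wall

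$$
W_b=\{x:\text{arm 2 is pulled at }(x,y)\text{ for every integer }y\text{ in block }b\}.
$$

Call $x$ *$b$-covered* if $x+(0,i)\in W_b$ for some $0\le i\le L$. Let $U(x)$ be the number of blocks $b$ for which $x$ is not $b$-covered. These objects depend only on $\omega$.

A success–failure walk with mean $\mu$ visits $v\in\mathbb N^2$ with probability
$$G_\mu(v)=\binom{|v|}{v_1}\mu^{v_1}(1-\mu)^{v_2}.$$
Set $G_\mu=0$ outside $\mathbb N^2$. Averaging over $\mu$ uniform on $[3/4,1]$ gives

$$
\bar G(v)=\frac4{|v|+1}\,\mathbb P\big(\mathrm{Beta}(v_1+1,v_2+1)\ge3/4\big).
$$

Let $\mathcal C=\{v\in\mathbb N^2:v_2\le v_1/4\}$. On $\mathcal C$ the last probability is positive, and by Chebyshev's inequality it tends to $1$ as $|v|\to\infty$. Thus

$$
\bar G(v)\le\frac4{|v|+1}\ \text{ for all }v,\qquad \bar G(v)\ge\frac c{|v|+1}\ \text{ for }v\in\mathcal C. \tag{1}
$$

### C.2 One change forces many walls

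**Lemma 6.** $\ \mathbb E\sum_{x\in\mathcal C,\,|x|\le T/4}U(x)\le CRT^2$.

*Proof.* Let the mean be $\mu\ge3/4$ for $\tau\le T/2$ rounds and $0$ afterwards. Let $(x^\tau,y^\tau)$ be the state after $\tau$ rounds, and let $X$ be the total number of mistakes. We claim that $U(x^\tau)\le X$.

This is clear if $X\ge L$. Otherwise the learner eventually passes every block. At most $y^\tau$ blocks begin below $y^\tau$, and all other blocks are traversed entirely after round $\tau$. If arm 1 is not pulled while such a block $b$ is traversed, then the current $x$ lies in $W_b$. It equals $x^\tau+(0,i)$ with $i\le X$, so $x^\tau$ is $b$-covered. Since $X$ is $y^\tau$ plus the number of later pulls of arm 1, the claim follows. Hence $\mathbb EU(x^\tau)\le4R$.

Now keep the mean at $\mu$ throughout. This does not change the law of $(x^\tau,\omega)$. Let $\xi_k$ count the successes and failures among the first $k$ rewards of arm 1; this walk is independent of $\omega$. By Markov's inequality, outside an event of probability $CR/T$, every $\xi_k$ with $k\le T/4$ occurs among the $x^\tau$ with $\tau\le T/2$. As $U\le L\le T$,

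$$
\sum_{k\le T/4}\mathbb EU(\xi_k)\le4R\,(T/2+1)+\frac{CR}T\,TL\le CRT.
$$

Average over $\mu$ and apply (1). ∎

### C.3 Walls cannot be avoided locally

A *trial* has mean $\mu$ for $\tau$ rounds and then mean $\mu'$ for $25L$ rounds. Here $\mu,\mu'$ are uniform on $[3/4,1]$, $\tau$ is uniform on $\{0,\dots,4L-1\}$, and all three are independent.

**Lemma 7.** Fix $\omega$. Suppose a trial starts at $(x,y)$ with $b\ell\le y<b\ell+3\ell/4$. Suppose also that at most $L^2/2$ lattice points of $x+[20L,21L)\times[L,2L)$ fail to be $b$-covered. Then the trial contains at least $\ell/4$ mistakes with probability at least $c/\log T$.

*Proof.* The hypothesis gives a set
$$V\subseteq W_b\cap\big(x+[20L,21L)\times[L,3L]\big)$$
of between $L/2$ and $L$ points with distinct first coordinates. Let $\xi,\xi'$ be the reward walks of arm 1 for the two parts of the trial. Let $E_k$ be the event that the path $(x+\xi_k+\xi'_i)_{i\ge0}$ meets $V$.

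Take $k$ uniform on $\{L,\dots,2L-1\}$, and let $Y$ be the number of points of $V$ on this path. By (1), $\xi_k\in\mathcal C$ with probability at least $c$. In that case, for every $v\in V$, the vector $v-x-\xi_k$ lies in $\mathcal C$ and has norm at most $23L$. Therefore $\mathbb EY\ge c$.

The point $\xi_k$ is independent of $\mu'$. It lies on one of $L$ antidiagonals and takes each value with probability at most $4/L^2$. Since $G_{\mu'}$ sums to at most $1$ on each antidiagonal,
$$\mathbb E[G_{\mu'}(v-x-\xi_k)\mid\mu']\le4/L.$$
Consequently

$$
\mathbb EY^2\le\frac8L\sum_{v,v'\in V}\bar G(v'-v)\le\frac{32}L\sum_{v,v'\in V}\frac1{1+|v_1-v_1'|}\le C\log T.
$$

The Cauchy–Schwarz inequality gives $\frac1L\sum_{k=L}^{2L-1}\mathbb P(E_k)\ge c/\log T$.

It remains to pass from pulls to rounds. Fix both walks, and consider the run that uses $\xi$ for $3L$ rounds.

- If it makes at least $\ell/4$ mistakes, so does the trial for each of the $L$ values $\tau\ge3L$.
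- Otherwise, each $k\in[L,2L)$ is the number of pulls of arm 1 at some time $\tau_k\le3L$, and these times are distinct. Suppose $E_k$ holds and $\tau=\tau_k$. A trial with fewer than $\ell/4$ mistakes would stay in block $b$ and pull arm 1 at least $24L$ times in its second part. It would then pull arm 1 at a point of $V\subseteq W_b$, which is impossible.

In both cases, at least $\#\{k\in[L,2L):E_k\text{ holds}\}$ of the $4L$ values of $\tau$ give $\ell/4$ or more mistakes. Taking expectations completes the proof. ∎

### C.4 The random environment

A *shift of scale $X$* draws $\eta$ uniformly from $[10X,11X]\times[0,X]^2$. It has mean $\eta_1/(\eta_1+\eta_2)$ for $\lceil\eta_1+\eta_2\rceil$ rounds, and then mean $0$ for $\lceil\eta_3\rceil$ rounds. Its *nominal displacement* is $\eta$. The nominal displacement of a trial is its expected change of state without mistakes, given its parameters.

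Consider consecutive shifts and trials with $P$ parts in total and duration at most $D$. The actual change of state differs from the total nominal displacement by an error $e$ with

$$
\mathbb E|e|\le2\,\mathbb E[\text{mistakes in this period}]+\sqrt D+P. \tag{2}
$$

The three terms account for mistakes, the martingale of reward noise, and rounding.

Let $\mathsf G_0$ be a shift of scale $L$ followed by a trial. Let $\mathsf G_k$ be a shift of scale $2^kL$ followed by two copies of $\mathsf G_{k-1}$. All parameters are drawn independently. The duration of $\mathsf G_k$ is at most $44(k+1)2^kL$. Let $n\ge0$ be the largest integer such that
$$6\cdot2^n\le J\qquad\text{and}\qquad44(n+1)2^nL\le T/1000.$$

The environment is a shift of scale $T/100$ followed by $\mathsf G_n$, with the last mean kept until round $T$. It belongs to $\mathcal E_J$ and contains $2^n$ trials. Write its expected number of mistakes as $2^nm$. We show that $m\ge c\ell/\log T$, and for this we may assume $m\le\ell/\log T$.

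Call $(x,y)\in\mathbb R^3$ *exposed* if, for some block $b$, both of the following hold:

- $y-b\ell\in[\ell/4,\ell/2)$;
- at most $L^2/2$ lattice points of the window $x+[19L,22L]\times[0,3L]$ fail to be $b$-covered.

**Step 1: The learner cannot steer.** Choose a trial uniformly at random. It lies in nested copies of $\mathsf G_0,\dots,\mathsf G_n$. Let $\eta^k$ be the nominal displacement of the shift that opens this copy of $\mathsf G_k$, and let $z^k$ be the state just before that shift. The index $n+1$ refers to the initial shift, so $z^{n+1}=0$.

Condition on $\omega$, on the chosen trial, and on all parameters except $\eta^0,\dots,\eta^{n+1}$. Then $\eta^k$ is independent of $z^k$, and

$$
z^k=z^{k+1}+\eta^{k+1}+\nu^{k+1}+e^{k+1}\qquad(0\le k\le n).
$$

Here $\nu^{k+1}$ is the fixed nominal displacement of whatever lies between the two shifts, and $e^{k+1}$ is an error as in (2).

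Put $\nu^0=0$, let $\phi_{-1}$ be the indicator of the exposed set, and define
$$\phi_k(z)=\mathbb E_{\eta^k}\,\phi_{k-1}(z+\eta^k+\nu^k).$$
For $0\le k\le n$, this averages a $[0,1]$-valued function over a cube of side $2^kL$, so $\phi_k$ is $(2^kL)^{-1}$-Lipschitz. Hence

$$
\mathbb E\phi_k(z^k)\ge\mathbb E\phi_{k+1}(z^{k+1})-\frac{\mathbb E|e^{k+1}|}{2^kL}.
$$

Now remove the conditioning. A uniformly chosen copy of $\mathsf G_k$ contains at most $2^km$ mistakes in expectation. By (2),

$$
\sum_{k=0}^n\frac{\mathbb E|e^{k+1}|}{2^kL}\le\frac{C(n+1)(m+1)}L+\frac C{\sqrt L}+\frac{\sqrt T}L\le C\delta.
$$

Therefore

$$
\mathbb P(z^0+\eta^0\text{ is exposed})\ge\mathbb E\phi_{n+1}(0)-C\delta. \tag{3}
$$

**Step 2: The nominal position is often exposed.** The quantity $\mathbb E\phi_{n+1}(0)$ is the probability that $\eta^{n+1}+\rho$ is exposed, where $\rho$ is a nonnegative vector with $|\rho|\le T/1000$. Given $\rho$ and $\omega$, this point is uniform on a cube of side $T/100$. Its third coordinate lies in some block $b$, and the lattice points of its window lie in $\mathcal C\cap\{|x|\le T/4\}$.

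By Lemma 6, the expected number of these lattice points that are not $b$-covered is at most

$$
(100/T)^3\cdot9L^2\ell\cdot CRT^2\le C\delta L^2.
$$

So the second condition for exposure fails with probability at most $C\delta$. The first holds with probability at least $1/4-C\ell/T$. For small $\delta$, the right side of (3) is therefore at least $1/5$.

**Step 3: The trial is costly.** The chosen trial starts at $z^0+\eta^0+e^0$, where $\mathbb E|e^0|\le2m+C\sqrt L$. The third coordinate carries no reward noise, so $\mathbb E|e^0_3|\le m+1$. With probability at least $9/10$, both $|e^0|\le L$ and $|e_3^0|\le\ell/4$.

The hypotheses of Lemma 7 thus hold with probability at least $1/10$. The parameters of the trial are independent of the past, so $m\ge c\ell/\log T$.

With $\delta$ now fixed, $\ell\ge cT/R$ and $2^n\ge c\min\{J,T/(R\log T)\}$. The theorem follows from $4\mathfrak R_J\ge2^nm$. ∎

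## Appendix D. Proof of Theorem 3

If $T/R<4$, the claimed bound is at least $T$. Assume from now on that $T/R\ge4$.

### D.1 Comparing the arms without memory

Draw the rewards of both arms in all rounds in advance. Put $Z=S_1-S_2$ and $B=\lceil24\log T\rceil$. Call the reward table *regular* if any $k$ consecutive alternating pulls inside a segment move $Z$ by at least $k/16-B/2$ in the direction of the better arm.

The expected movement is at least $k/8-2$. By Hoeffding's inequality, a given stretch fails with probability at most $e^{1-B/4}$. There are at most $2T^2$ stretches, so the table is regular with probability at least $1-1/T$.

**Lemma 8 (Gate).** Let $u=41B+2$. On any translate of the square $[0,u+1]^2$ in the $(n_1,n_2)$ plane, there is an order-blind rule that leads from $(0,0)$ to one of the exits $(u+1,u)$ and $(u,u+1)$. If the table is regular and the passage lies inside a segment, the first exit is taken exactly when arm 1 is better.

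*Proof.* Let $d$ be the first local coordinate minus the second, and let $m=u-2$. For $2m$ rounds, pull arm 1 when $d$ is even and arm 2 when $d$ is odd. There are three exceptions, with congruences modulo $3B$.

| Exception | Condition | Pull | Afterwards $d$ alternates in |
|---|---|---|---|
| Start | $d=0$ and $Z\equiv0$ | arm 2 | $\{-1,-2\}$ |
| Cancel | $d=-1$ and $Z\equiv B$ | arm 1 | $\{0,1\}$ |
| Confirm | $d=-2$ and $Z\equiv-B$ | arm 2 | $\{-3,-4\}$ |

The learner is then at $(m,m)$, $(m-1,m+1)$ or $(m-2,m+2)$. From the first two points, go right to abscissa $u+1$ and then up to the first exit. From the third, go up to height $u+1$ and then right to the second exit. Routes to different exits are disjoint.

During alternation, the integer $Z$ changes by at most $1$ between successive visits to the same $d$, so it cannot skip a threshold. Write $Z_0$ for its value at a Start.

If arm 1 is better, then after a Start $Z$ stays above $Z_0-B$. It cannot exceed $Z_0+B$ without a Cancel. So Confirm never occurs.

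If arm 2 is better, a Start is triggered after at most $56B$ rounds. Afterwards $Z$ stays below $Z_0+B$, and it reaches $Z_0-B$ at $d=-2$ within $24B+1$ further rounds. So Confirm occurs within $80B+3\le2m$ rounds. ∎

### D.2 From cells to pulls

Let $M=O(\log^2T)$ be as chosen in Lemma 9 below. Divide the count plane into square *cells* of side $w=(M+2)u$. Suppose each cell is labelled $\rightarrow$, $\uparrow$ or *gate*. We turn this labelling into an order-blind algorithm.

For a given cell, let $p$ be the number of gates to its left in its row since the last $\uparrow$. Let $q$ be the number of gates below it in its column since the last $\rightarrow$. If there is no such last cell, count from the boundary. The cell *overflows* if $\max\{p,q\}>M$, and its rule is then arbitrary.

In any other cell, a learner coming from the left travels at local height $pu$. A learner coming from below travels at local abscissa $qu$. Both proceed to $(qu,pu)$ and continue as follows.

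- In a cell labelled with an arrow, move in that direction until the cell is left.
- In a gate, apply Lemma 8. Then leave to the right from the first exit, or upward from the second.

Each lattice point receives at most one instruction, and each outgoing route matches the incoming route of the next cell. Unused points receive an arbitrary instruction. Until an overflow, the learner therefore walks on the cells according to their labels.

### D.3 The labelling

Changing $H$ by a factor of at most $4$, assume that it is a power of two in $[2,T/(2R)]$. Choose the integer $\alpha\ge0$ with $2^\alpha\le R^2/T<2^{\alpha+1}$. Let $K$ be the largest integer with $2^{K-\alpha}H\le T/R$. For $1\le k\le K$ put

$$
Y_k=2^kH,\qquad\gamma(k)=\max\{1,k-\alpha\},\qquad g_k=Y_{\gamma(k)},
$$

and put $Y_0=1$, $\gamma(0)=0$ and $g_0=2$. Then $g_k$ divides $g_{k+1}$, and $4$ divides $g_k$ for $k\ge1$. Moreover $T/(2R)<g_K\le T/R$ and $Y_K\le R$.

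The *time* of cell $(i,j)$ is $\tau=i+j$. Only cells with $\tau<T$ matter. Define

$$
\psi_k=j-\lfloor\tau/g_k\rfloor,\qquad\chi_k=i-\lfloor(\tau+1)/g_k\rfloor.
$$

A *horizontal lane of rank $k$* is a path on which $\psi_k$ is a fixed multiple of $Y_k$. It moves right, except that it moves up when $g_k\mid\tau+1$. A *vertical lane of rank $k$* is defined in the same way by $\chi_k$. It moves up, except that it moves right when $g_k\mid\tau+2$.

Let $h$ and $v$ be the highest ranks of a horizontal and a vertical lane through a cell. They exist because rank $0$ covers every cell. Each of these two lanes proposes a move. Their exceptional moves occur at times of opposite parity. So if they disagree, the horizontal lane proposes $\rightarrow$ and the vertical lane proposes $\uparrow$.

The seed *marks* each cell independently with probability $1/(4Kg_{\max\{h,v\}})$. The label is given by the first applicable rule:

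1. If the proposals agree, use their common move.
2. If the cell is marked, make it a gate.
3. If $h<\gamma(v)$, use $\uparrow$. If $v<\gamma(h)$, use $\rightarrow$.
4. Otherwise make it a gate.

The two cases of rule 3 are exclusive because $\gamma(k)\le k$. Each argument below also holds with the arms and the two parities exchanged.

**Lemma 9.** For $M=K^2+2+\lceil3\log_2T\rceil$, no cell overflows, with probability at least $1-1/T$.

*Proof.* A cell whose horizontal proposal is $\uparrow$ is labelled $\uparrow$. It is therefore enough to count the gates in a maximal stretch of a row on which the horizontal proposal is $\rightarrow$. These stretches do not depend on the marks.

Along a stretch, $h$ is nondecreasing and equals $k$ in fewer than $g_k$ cells. For $k\ge1$, an unmarked gate among these cells has $v\ge\gamma(k)$, and hence $Y_v\ge g_k$. Along the row, $\chi_v$ changes by $0$ or $1$ per cell, and it increases after such a gate. So each value of $v$ gives at most one such gate. The stretch thus has at most $K^2+1$ unmarked gates.

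The expected number of marks in the stretch is at most $(K+1)/(4K)\le1/2$. It therefore has $r$ or more marks with probability at most $2^{-r}$. A union bound over at most $2T^2$ row and column stretches finishes the proof. ∎

A *departure of rank $k$* is a move from a cell with $v=k$ that differs from the vertical proposal. It is necessarily a move to the right, and it increases $\chi_k$. The rank $v$ can decrease only at a departure.

**Lemma 10.** Whatever the gates decide, the walk makes at most $2KT/Y_k$ departures of rank $k\ge1$.

*Proof.* Let $F_k$ be their number. The quantity $\chi_k$ decreases only at an upward move with $g_k\mid\tau+2$. At such a time both proposals are $\rightarrow$ unless $v>k$.

Consider two consecutive departures of rank $k$. If their values of $\chi_k$ differ, they are at least $Y_k$ moves apart. If the values agree, then $\chi_k$ decreased in between. So $v$ exceeded $k$, and a departure of higher rank occurred in between. Thus

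$$
F_k\le1+T/Y_k+\sum_{k'>k}F_{k'}.
$$

With $\Sigma_k=\sum_{k'\ge k}F_{k'}$, this gives $\Sigma_k\le2T/Y_k+2\Sigma_{k+1}$. Since $Y_{k+1}=2Y_k$, downward induction gives $\Sigma_k\le2KT/Y_k$. ∎

### D.4 Counting mistakes

Condition on a regular table, and stop the walk on entering an overflowing cell. The excluded events contribute at most $2$ to the regret. The cell occupied at time $\tau$ depends only on marks at earlier times, so its own mark is independent of the past.

A cell of time $\tau$ is occupied only while $w\tau\le n_1+n_2<w(\tau+2)$. The *core* of a segment is the interval of times $\tau$ for which all these rounds lie in the segment. Gates decide correctly in a core.

By symmetry, consider only segments in which arm 1 is better. Such a segment has at most $w$ mistakes per upward move in its core, plus $O(w)$ further mistakes. We now count the upward moves in cores.

Call the walk *free* when $h\ge\gamma(v)$ and *captured* otherwise. A free walk follows its horizontal lane. A captured walk follows its vertical lane, except at a marked cell where the proposals disagree. There it *escapes*.

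Cut each core after every escape, and call the pieces *attempts*. Within an attempt, the *level* $\max\{h,\gamma(v)\}$ is nondecreasing. A free walk stays free until its level rises. So at each level an attempt consists of one captured run followed by one free run, and either may be empty.

**Number of attempts.** In a captured run at level $k\ge1$, the quantity $\psi_k$ changes by $0$ or $1$ per move. It increases at least twice in any four moves, and it is never a multiple of $Y_k$. The run therefore has at most $2Y_k$ moves.

Each cell of this run is marked with probability $1/(4Kg_v)=1/(4KY_k)$. Summing over levels, an attempt ends in an escape with conditional probability at most $1/2$. The expected number of attempts is thus at most $2J$.

**Captured moves.** Level $1$ contributes at most $4JY_1=8JH$ moves in expectation. A level $k\ge2$ contributes at most $4JY_k\le4JT/R$, because $Y_k=g_v\le g_K$.

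For $k\ge2$ there is a second bound. Here $v=k+\alpha$, and the proposals disagree whenever $4\mid\tau$. Each disagreement produces a departure of rank $k+\alpha$ with conditional probability $1/(4KY_k)$. By Lemma 10, the expected number of these disagreements is at most

$$
4KY_k\cdot\frac{2KT}{Y_{k+\alpha}}\le16K^2\,\frac{T^2}{R^2}.
$$

A run of $r$ moves has at least $r/4-1$ disagreements. So level $k$ also contributes at most $64K^2T^2/R^2+8J$ captured moves in expectation.

**Free moves.** At level $k$, a free walk moves up only when $g_k\mid\tau+1$. This happens at most $T/g_k$ times in total. If $g_k=g_K$, this number is at most $\min\{2R,T/H\}$.

Otherwise, let $k'$ be the least rank with $g_{k'}>g_k$. During a free run, $\psi_{k'}$ changes by $0$ or $1$ per move and increases at least at every second upward move. It is never a multiple of $Y_{k'}$. The run therefore has at most $2Y_{k'}$ upward moves.

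For $k=0$ we have $Y_{k'}=2H$, which gives at most $8JH$ upward moves in expectation. For $k\ge1$ we have $Y_{k'}=2^{\alpha+1}g_k$, which gives at most

$$
\min\{8J2^\alpha g_k,\ T/g_k\}\le\min\{3R\sqrt J,\ T/H\}.
$$

Sum these bounds over the $K+1=O(\log T)$ levels and multiply by $w=O(\log^3T)$. This proves Theorem 3. ∎

## Appendix E. Proof of Proposition 5

Work with $(n_1,n_2)$ modulo an integer $w'$. For each arm $b$ and each $0\le k\le\lceil\log_2\sqrt T\rceil$, reserve a gate and a *loop*. The loop is a full row of the torus if $b=1$ and a full column if $b=2$.

Once per lap, the learner leaves loop $(k,b)$ for its gate with probability $\min\{1,2^k/\sqrt T\}$. If the gate favours $b$, the learner returns to the same loop. Otherwise a *reversal* occurs and it goes to a loop of the other arm. At a reversal, $k$ increases by one with probability $4^{-k}$, unless it is already maximal.

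Give each gate its own band of rows and columns. Give each loop and each connecting route $O(1)$ rows and columns of its own. This needs $w'=O(\log^2T)$. Apart from the intended junctions, routes meet only at right angles and outside the gates. At such a crossing the learner repeats its last action. The scheme is therefore determined by $N_t$, $a_{t-1}$ and fresh coins. Start it on a loop with $k=0$.

Condition on a regular table. Gate passages inside one segment cause at most one reversal, and at most $J-1$ passages contain a change. So there are at most $2J$ reversals.

Let $k^*$ be the final value of $k$. A reversal below the maximal $k$ increases $4^k$ by $3$ in expectation, and increases $2^k$ by $2^{-k}$ in expectation. Hence $\mathbb E2^{k^*}\le\sqrt{1+6J}$. The expected number of gate passages is at most $\sqrt T\,\mathbb E2^{k^*}$.

All but $O(J)$ laps on the worse arm are far enough from a change, and from the horizon, that leaving the loop causes a reversal. The expected number of these laps is at most

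$$
\mathbb E\sum_{\text{reversals}}\max\{1,\sqrt T\,2^{-k}\}\le2J+\sqrt T\,\mathbb E2^{k^*}.
$$

Each such lap, and each gate passage with its connecting routes, costs $O(w')$. The regret is therefore $O(\log^2T\,\sqrt{JT})$. ∎
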